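# Deciding the Many to Many assignment problem under any fixed finite repetition rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Many to Many (M–M) assignment problem, an agent takes a task once or not at all, and the Gale–Ryser theorem tells whether an assignment exists. We study the existence question when the amount of a task given to an agent must come from a fixed finite set D. We prove that, for every finite set D of rational numbers, an assignment can be found or ruled out in polynomial time, with an exponent that depends on D. We then let D consist of rational vectors, which describe several resources. The problem is NP-complete whenever the convex hull of D is not a parallelotope. For exactly prescribed loads, we classify all sets D that have no three collinear points, and all sets that consist of the integer points of a polytope. In both families the problem is polynomial if D is affinely a product of one-dimensional sets, and NP-complete otherwise.

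**Keywords:** Many to Many assignment; Gale–Ryser theorem; Discrete tomography; Complexity dichotomy

## 1. Introduction

An assignment problem distributes tasks among agents. In the M–M assignment problem of Zhu, Liu, Zhang, Zhu, Teng and Teng [1], each task needs several agents, each agent may take several tasks, and no agent takes the same task twice. Before the performance of a team can be optimized, one must know whether any assignment exists. The decidable theorem of [1] answers this with a greedy test, and that paper closes by asking about additional constraints.

The ban on repetition is the constraint that distinguishes the M–M problem. It says that each entry of the allocation matrix lies in {0,1}. Other rules are equally natural. An agent may spend 0, 1 or 3 days on a task, or may take a task in one of several modes, each using its own amounts of time and money. We ask which rules leave the existence question tractable.

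Network flows handle evenly spaced amounts, but gaps defeat them. Suppose that the amounts are 0, 1 and 3, that there are two agents, and that each of n tasks needs 2 units. Each task must be split as 1+1. Hence only the loads (n,n) are possible, although a flow can give the agents any two loads with total 2n.

Let D be the fixed finite set of allowed amounts. We prove the following.

1) For every D ⊂ ℚ, existence can be decided, and an assignment constructed, in polynomial time. The agents may have exact loads or upper limits (Theorem 6).

2) For D ⊂ ℚ^d, the problem is NP-complete whenever conv(D) is not a parallelotope (Theorem 7).

3) Suppose that loads are exact, and that D has no three collinear points or satisfies D = conv(D) ∩ ℤ^d. The problem is polynomial if D is affinely a product of one-dimensional sets, and NP-complete otherwise (Theorem 9).

These results concern existence, not the optimization of a performance matrix. The exponent in 1) depends on D and is very large. Some non-product sets whose hull is a parallelotope of dimension at least two remain unclassified.

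## 2. Literature review and preliminaries

Gale [2] and Ryser [3] characterized the row and column sums of 0–1 matrices, and the test in [1] is the greedy form of their theorem. Mirsky [4] treats integer entries in an interval. These cases are flow problems.

In discrete tomography, a scalar set D is a set of grey levels. The vector set consisting of the origin and the d unit vectors describes an object with d kinds of atoms. Gardner, Gritzmann and Prangenberg [5] proved NP-completeness for six kinds, and Chrobak and Dürr [6] for three. Dürr, Guíñez and Matamala [7] settled the remaining case of two kinds, also called the three-colour problem. In their theorem, D is the vertex set of a triangle. Theorem 7 extends it to every polytope other than a parallelotope, whatever other points of the polytope belong to D.

Recent work studies the counting of matrices with given sums [8] and the optimization of functions of the sums of a 0–1 matrix [9,10]. To our knowledge, no polynomial algorithm was known for the existence problem over an arbitrary fixed set of numbers.

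Several of our tools have classical sources. Transfers from a larger sum to a smaller one come from majorization theory [11], and the interchange of two edges is Ryser's [3]. Exchanging bundles of equal total size is a familiar device in scheduling. In Section 5 we glue triangulated tori as Holyer did [12], and we force entries by tight inequalities, as is usual in tomography [6,7]. The decoding of short label lists in Lemma 2 is standard in hardness of approximation.

### 2.1. Problem description

There are m agents, represented by rows, and n tasks, represented by columns. A *line* is a row or a column. We use the symbols of [1], with indices starting at 1.

**Definition 1** *(Repetition rule).* A *repetition rule* is a nonempty finite set D ⊂ ℚ^d. It is *scalar* if d = 1. A *D-matrix* is a matrix with entries in D.

**Definition 2** *(The problem MM(D)).* Given a task range vector L and an ability vector Lᵃ, with entries in ℚ^d, decide whether there is an m × n allocation matrix T such that

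$$T[i,j]\in D \qquad (1\le i\le m,\ 1\le j\le n), \tag{1}$$

$$\sum_i T[i,j]=L[j] \qquad (1\le j\le n), \tag{2}$$

$$\sum_j T[i,j]=L^a[i] \qquad (1\le i\le m). \tag{3}$$

The problem MM≤(D) has a coordinatewise "≤" in (3).

Thus [1] considers MM≤({0,1}). Both problems belong to NP. An instance of MM(D) is infeasible unless ΣLᵃ[i] = ΣL[j], and under this equality the two problems agree. Hence hardness of MM(D) implies hardness of MM≤(D).

An injective rational affine map x ↦ Ax+b changes a row sum r into Ar+nb and a column sum c into Ac+mb. Applying it to D therefore does not change the complexity of MM(D).

**Definition 3** *(Separable rule).* A rule is *separable* if it is the image of a Cartesian product of scalar rules under an injective rational affine map.

A *parallelotope* is an injective affine image of a cube. The convex hull of a separable rule is a parallelotope.

### 2.2. Two known hardness theorems

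A *label cover* instance consists of a bipartite graph, a finite label set, and a map π_uv on labels for each edge uv, where u is on the left. A labelling satisfies uv if π_uv sends the label of u to that of v.

**Theorem 1** *(Label cover theorem [13,14]). For each fixed ε > 0, it is NP-hard to distinguish instances in which some labelling satisfies all edges from instances in which every labelling satisfies at most an ε fraction of them.*

**Theorem 2** *(Tovey [15]). Satisfiability is NP-complete when each clause contains two or three distinct variables and each variable occurs at most three times.*

By eliminating variables that occur with one sign only and negating others, we may assume that each variable has exactly one negative occurrence.

## 3. From exact sums to a staircase

In Sections 3 and 4, D is scalar and has at least two elements. After a shift and a positive scaling, D ⊂ ℤ, min D = 0 and max D = q ≥ 1. We use the constants

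$$\mu=q\cdot q!,\qquad h=2\mu,\qquad \Delta=2h,\qquad w=\Delta\,(q+1)^{\Delta(q+1)}.$$

### 3.1. Relaxing the line sums

**Lemma 1** *(Exchange lemma). Let X and Y be two parallel lines of a D-matrix, with Σ_k max(X[k]−Y[k], 0) ≥ 2μ. Exchanging X[k] and Y[k] at suitable positions k moves exactly μ from the sum of X to the sum of Y, and changes no other line sum.*

**Proof.** The positive differences lie in {1,…,q}. For each δ in this set, group the positions with difference δ into packets of q!/δ positions. Each packet has total difference q!. The positions left over have total difference less than q·q! = μ. Hence there are at least q packets, and we exchange the entries in q of them. □

**Definition 4** *(Covering).* An integer vector x *covers* a nonincreasing integer vector y of the same length if

- x_i ≡ y_i (mod μ) for every i, and
- x_1+…+x_k ≥ y_1+…+y_k for every k, with equality for the full sums.

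A matrix *covers* (r,c) if its row sums cover r and its column sums cover c.

The vector x need not be sorted.

**Theorem 3** *(The covering theorem). Let r and c be nonincreasing. A D-matrix that covers (r,c) can be changed in polynomial time into a D-matrix with row sums r and column sums c.*

**Proof.** Suppose that the vector x of column sums differs from c. Let j be the first index with x_j ≠ c_j, and let j′ be the first index with x_{j′} < c_{j′}. Then j < j′, x_j ≥ c_j+μ and x_{j′} ≤ c_{j′}−μ. Since c_j ≥ c_{j′}, we have x_j−x_{j′} ≥ 2μ.

Use Lemma 1 to move μ from column j to column j′. The prefix sums of x−c ending at j,…,j′−1 were at least μ, so the new vector still covers c. The quantity Σ|x_j−c_j| falls by 2μ, and the row sums are unchanged. After O(mn) transfers the columns are correct. We then treat the rows in the same way. □

### 3.2. The staircase theorem

Theorem 3 allows us to push the entries of a solution towards the top left corner. We now describe the matrix that results.

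**Definition 5** *(Schedule).* A *schedule* is a sequence of events in which each line is opened once and later closed once. Rows are opened in the order m,…,1 and closed in that order. Columns are opened in the order 1,…,n and closed in that order. At most 2w+2 lines are open at any moment.

**Definition 6** *(Cells and defects).* With respect to a schedule, a cell is

- *near* if its row and column are open together at some moment;
- *low* if its row is closed before its column is opened;
- *high* if its column is closed before its row is opened.

The *background* of a low cell is 0, and that of a high cell is q. A *defect* is a low or high cell whose entry differs from its background.

**Theorem 4** *(The staircase theorem). Suppose that some D-matrix has the nonincreasing line sums r and c. Then there are a D-matrix covering (r,c) and a schedule such that each line has at most Δ low defects and at most Δ high defects.*

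**Proof.** Among the D-matrices covering (r,c), choose T to minimize Φ = Σ(i+j)T[i,j]. Subject to this, minimize the number of entries outside {0,q}. We establish three properties and then construct the schedule.

**(a)** *For columns j < j′, fewer than h rows satisfy T[i,j] < T[i,j′]. For rows i < i′, fewer than h columns satisfy T[i,j] < T[i′,j].*

Otherwise Lemma 1 moves μ from the later line to the earlier one. This preserves covering and lowers Φ.

**(b)** *Every w × w submatrix contains a Δ × Δ submatrix that is all 0 or all q.*

Fix Δ(q+1) of the rows. By the choice of w, some Δ columns agree on these rows. Their common column has Δ equal entries, which gives a constant Δ × Δ submatrix.

Suppose that its value a satisfies 0 < a < q. Since Δ ≥ q, we can replace a q × q part of it by a circulant matrix in which each line has a entries equal to q and all other entries 0. The line sums, and hence Φ, are unchanged. Fewer entries lie outside {0,q}, a contradiction.

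**(c)** *If the region i ≤ k, j ≤ l contains a zero Δ × Δ submatrix, then each line of the region i > k, j > l has at most Δ nonzero entries. If the region i > k, j > l contains an all-q Δ × Δ submatrix, then each line of the region i ≤ k, j ≤ l has at most Δ entries other than q.*

Let I × J be the zero submatrix. Fix a row i > k. Let J′ be the set of columns j > l in which this row is nonzero, and put t = |J′|.

By (a), each row of I is zero in fewer than h columns of J′. Thus I × J′ has at least 2h(t−h) nonzero entries. Comparing a column of J′ with a column of J shows, again by (a), that it has fewer than h nonzero entries in I. Hence 2h(t−h) ≤ ht, so t ≤ 2h = Δ.

The argument for columns is symmetric. For the second statement, replace each entry a by q−a and reverse the orders of the rows and columns. This operation preserves (a).

**The schedule.** Let Y be the set of integer points (k,l) ∈ [0,m] × [0,n] for which the region i ≤ k, j ≤ l has no zero Δ × Δ submatrix. This set is closed downwards and contains all points with k = 0 or l = 0.

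Walk from (m,0) to (0,n). From (k,l), move to (k,l+1) if that point is in Y, and to (k−1,l) otherwise. By induction, every visited point satisfies (k,l) ∈ Y and (k+1,l+1) ∉ Y. At each visited point we obtain two bounds.

1) Each line of the region i > k+1, j > l+1 has at most Δ nonzero entries. Indeed, if this region is nonempty, (c) applies at (k+1,l+1).

2) Each line of the region i ≤ k−w, j ≤ l−w has at most Δ entries other than q. If this region is nonempty, apply (b) to the block k−w < i ≤ k, l−w < j ≤ l. The constant submatrix is all q, because (k,l) ∈ Y. Now apply (c) at (k−w,l−w).

The *window* at (k,l) consists of the existing rows with k−w < i ≤ k+1 and the existing columns with l−w < j ≤ l+1. First open the lines of the initial window. At each step, close the line that leaves the window, if any, and open the line that enters, if any. Finally close the remaining lines. This is a schedule.

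The low cells of a row all lie in region 1) just after that row leaves the window. The low cells of a column all lie in region 1) just before that column enters. Likewise, the high cells of a column lie in region 2) just after it leaves, and those of a row lie in region 2) just before it enters. The bounds on defects follow. □

## 4. The sweep algorithm and its complexity

### 4.1. The sweep algorithm

We search for the matrix of Theorem 4 by dynamic programming along its schedule. Arbitrarily many defects may join closed lines to unopened lines, so we cannot remember all their positions. We remember positions only while there are few defects of a given type. When there are many, we count them and resolve collisions afterwards.

A *type* is a pair (low,a) with a ∈ D∖{0}, or a pair (high,a) with a ∈ D∖{q}. Its *correction* is a or a−q, respectively. A defect is represented by a *stub* of its type. One of its lines issues the stub on being closed, and the other receives it on being opened. In between, the stub is *pending*. Rows issue low stubs and receive high stubs, and columns do the opposite. Put H = 8Δ²+1.

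**Sweep description:**

*Preparation Stage:*

- **Step 1.** Normalize D as in Section 3, and adjust L and Lᵃ accordingly. Reject if some L[j] is not an integer in [0,qm]. Sort L and Lᵃ in nonincreasing order.

- **Step 2.** Let a *state* record:
  - the numbers of opened and closed rows and columns;
  - a running sum for each open line;
  - for each type, the number of pending stubs and the multiset of issuer names that they still carry;
  - a row balance, a column balance, and the target of the last closed row.

  In the initial state, all numbers are zero and all multisets are empty.

*Processing Stage:* Generate all states reachable by the moves in Steps 1 and 2 below. Respect the orders and the bound on open lines in Definition 5.

- **Step 1 (Open a line v).** Choose an entry of D for each cell between v and an open line of the other kind, and add it to that line's running sum. Let v receive at most Δ pending stubs. Those that carry names must carry pairwise different names.

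  Start the running sum of v with the chosen entries and the corrections of the received stubs. If v is a row, add q for each closed column.

- **Step 2 (Close an open line v).** Issue at most Δ stubs, each named v. Let x be the running sum of v plus their corrections. If v is a column, add q to x for each unopened row.
  - For column j, require x ≡ L[j] (mod μ). Add x−L[j] to the column balance, which must remain nonnegative.
  - For row i, choose an integer target r_i between the previous target and min(Lᵃ[i], qn). For MM(D), require r_i = Lᵃ[i]. Require x ≡ r_i (mod μ). Add x−r_i to the row balance, which must remain nonpositive.

  Then, for each type with at least H pending stubs, erase the names on all pending stubs of that type.

- **Step 3.** Accept if a state is reached in which all lines are closed, no stub is pending, and both balances are zero.

Rows are closed in reverse order. Thus the balance and congruence tests say exactly that the computed sums cover r and L.

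### 4.2. Validity and complexity

**Theorem 5** *(The decidable theorem). For a scalar rule D, an instance of MM(D) or MM≤(D) is solvable if and only if the sweep algorithm accepts. An accepting sequence of moves yields a solution in polynomial time.*

**Proof.**

*Left to right.* Take a solution and sort its rows by nonincreasing sum. Since Lᵃ is sorted, the row sums r still satisfy the constraints. Apply Theorem 4 to (r,L). Follow its schedule, choosing the actual near entries, one stub for each defect, and the targets r_i. The stubs received by one line have different issuers, so every move is allowed. The last state is accepting.

*Right to left.* Take an accepting sequence. Whenever an unnamed stub is received, identify it with any pending unnamed stub of the same type. Each stub then becomes a *link* (u,v) from its issuer to its receiver. It lies on a low or high cell, as its type requires, and each line meets at most 2Δ links.

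The sum computed for a line is the total of its near entries, its backgrounds and the corrections of its links. It remains to prevent two links from occupying one cell.

Call a link *crowded* if it is pending at some moment when at least H links of its type are pending. Every link whose name was erased is crowded. Named stubs received by one line have different issuers. Therefore:

(∗) In every cell, all links except at most one are crowded.

Suppose that a cell has two or more links. Choose a crowded link (u,v) in it, and a moment that witnesses its being crowded. Consider the links (u′,v′) of the same type that are pending at that moment. At most 4Δ² of them have u′ linked to v, and at most 4Δ² have v′ linked to u. Since H > 8Δ², one of them has neither property. In particular, u′ ≠ u and v′ ≠ v.

Replace (u,v) and (u′,v′) by links (u,v′) and (u′,v) of the same type. At the chosen moment, u and u′ are closed, while v and v′ are unopened. Hence the new cells are low or high, as the type requires. Both were free of links.

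Every line issues and receives the same types as before. So the line sums and the numbers of pending links at all moments are unchanged. Property (∗) persists, and the number of links minus the number of occupied cells decreases.

After at most Δ(m+n) replacements, each cell has at most one link. Give each linked cell the value a of its type, and each other low or high cell its background. Together with the near entries, this gives a D-matrix that covers (r,L), and r is nonincreasing. Theorem 3 turns it into a solution. □

**Theorem 6** *(The complexity theorem). For every fixed finite D ⊂ ℚ, both MM(D) and MM≤(D) can be decided in polynomial time, and a solution can be constructed when one exists. The same holds for MM(D) for every fixed separable rule D.*

**Proof.** The case |D| = 1 is trivial. Otherwise a state contains at most 2w+2 running sums, fewer than H names for each of at most 2q types, and O(q) further integers. For fixed D, each of these numbers is O((m+n)²) in absolute value. Hence there are polynomially many states and moves. A graph search finds an accepting sequence if there is one, and Theorem 5 applies.

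For a separable rule, undo the affine map and solve each coordinate separately. □

## 5. Some critical points: the boundary of tractability

It is necessary to fix D in Theorem 6, unless P = NP. For D = {0,1,N} with N > m+n, a line sum determines how many entries of the line equal 1 and how many equal N. This is the NP-complete three-colour problem [7]. We now turn to fixed rules with several resources.

### 5.1. Rules whose hull is not a parallelotope

Points of D inside an edge of its hull behave like fractional choices with bounded denominators. We therefore start from a problem that stays hard when such choices are allowed.

**Lemma 2** *(Triangle lemma). Fix an integer K ≥ 1. Given a properly 3-coloured simple graph and a family of its triangles, it is NP-hard to distinguish the following cases.*

- *Yes: some subfamily contains each edge exactly once.*
- *No: there are no nonnegative weights in (1/K)ℤ on the family that give each edge total weight 1.*

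**Proof.** Apply Theorem 1 with ε = 1/(2K). Introduce a variable x_{u,a} for each vertex u and label a. For each vertex u, and for each edge uv and label b, write

$$\sum_a x_{u,a}=1,\qquad \sum_{a:\ \pi_{uv}(a)=b}x_{u,a}+(1-x_{v,b})=1. \tag{4}$$

A labelling that satisfies all edges gives a 0–1 solution.

Conversely, a nonnegative solution in (1/K)ℤ has between 1 and K labels of positive weight at each vertex. Choose one of them uniformly and independently at each vertex. If x_{u,a} > 0, then π_uv(a) has positive weight at v. So each edge is satisfied with probability at least 1/K > ε, which is impossible in a No instance.

Number the equations 1,…,N. Each says that a sum of literals x or 1−x, on distinct variables, equals 1. For each variable take a torus with vertex set ℤ_{3N} × ℤ_3, and colour (a,b) by a+b modulo 3. At position (a,b) the torus has

- a black face {(a,b), (a+1,b), (a+1,b+1)}, and
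- a white face {(a,b), (a,b+1), (a+1,b+1)}.

Every edge lies in one black and one white face.

If equation z contains the literal x, mark the white face at (3z,0) on the torus of x. If it contains 1−x, mark the black face there. Different marked faces on one torus are vertex-disjoint, and no edge joins them. For each z, identify the faces marked for z, respecting colours. The only edges that become identified are those of marked faces. Our family consists of all unmarked faces.

The unmarked faces of one torus are connected through shared edges, because deleting disjoint discs does not disconnect a surface. Hence the constraints at edges outside the marked faces say precisely that the black faces of this torus have a common weight x and its white faces have weight 1−x. The constraint at an edge of the face marked for z is then equation z. So the weightings correspond to the solutions of (4), and both cases are preserved. □

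**Theorem 7** *(The parallelotope theorem). Let D ⊂ ℚ^d be a rule whose convex hull is not a parallelotope. Then MM(D) and MM≤(D) are NP-complete.*

**Proof.** Put P = conv(D), and work in its affine hull. Suppose that the distinct edge directions of P were linearly independent. We could take them as coordinate axes. Each facet is spanned by its edge directions, so it would lie in a hyperplane on which one coordinate is constant. Then P would be a box.

Hence there is a minimal dependent set of s ≥ 3 pairwise nonparallel edges E_t = [a_t, a_t+e_t]. Orient them so that

$$n_1e_1+\dots+n_se_s=0 \tag{5}$$

with positive integers n_t. By minimality, every linear relation among the e_t is a multiple of (5). Choose K so that Kθ/n_1 is an integer whenever a_1+θe_1 ∈ D.

*Construction.* Take an instance of Lemma 2. Number its vertices, and call its colours 1, 2, 3 in cyclic order. An edge f from a vertex y of colour κ to a vertex z of the next colour has *kind* κ and label λ(f) = 2^z−2^y. Different edges have different labels. Let p_κ be the edge of kind κ in a triangle p. Then

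$$\lambda(p_1)+\lambda(p_2)+\lambda(p_3)=0. \tag{6}$$

In a Yes instance, Σ_f λ(f) = 0. If this equality fails, output a fixed infeasible instance. Assume from now on that it holds.

Put χ(t) = min(t,3), N_1 = n_1, N_2 = n_2 and N_3 = n_3+…+n_s. Create a row for each triangle p in the family. For each t and each edge f of kind χ(t), create n_t columns, said to have *index* t and to *belong to* f. Thus N_κ columns belong to each edge of kind κ.

For a column j of index t that belongs to f, put

$$g[p,j]=\frac{\lambda(p_{\chi(t)})-\lambda(f)}{N_{\chi(t)}},\qquad
B[p,j]=\begin{cases}a_t+e_t,& g[p,j]>0,\\ a_t,& g[p,j]\le 0.\end{cases}$$

Note that g[p,j] = 0 exactly when f is an edge of p. Prescribe the row sums of B. For each column of index t, prescribe its sum in B plus e_t.

*Yes instances.* For each triangle p in the exact cover, add e_t to B[p,j] in every column j of index t that belongs to an edge of p, for all t. Each column is changed once. The row sums are unchanged, by (5). All entries are vertices of P, so they lie in D.

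*No instances.* Suppose that T is a solution. Some linear functional attains its maximum over P exactly on E_t. Applying it to the prescribed sum of a column of index t shows that every entry of that column lies in E_t. So we may write

$$T[p,j]=B[p,j]+\eta[p,j]\,e_t .$$

Here η[p,j] ≤ 0 when g[p,j] > 0, and η[p,j] ≥ 0 otherwise.

Each column of η has sum 1. By the row constraints and the uniqueness of (5), for each p there is a number x_p such that

$$\sum_{j\text{ of index }t}\eta[p,j]=n_tx_p\qquad(1\le t\le s). \tag{7}$$

Using (6), we obtain

$$\sum_{p,j}g[p,j]\,\eta[p,j]=\sum_p x_p\sum_{\kappa=1}^{3}\lambda(p_\kappa)-\sum_f\lambda(f)=0 .$$

Every term on the left is nonpositive, so every term is zero. Hence η[p,j] = 0 unless j belongs to an edge of p, and all η[p,j] are nonnegative.

Equation (7) with t = 1 now shows that x_p ≥ 0 and x_p ∈ (1/K)ℤ. For an edge f of kind κ, sum η over the n_κ columns of index κ that belong to f. This gives Σ_{p∋f} x_p = 1, contrary to the No case. □

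### 5.2. Rules that couple the coordinates of a box

When the hull is a box, hardness can still arise from coordinates that must become fractional together.

**Theorem 8** *(The coupling theorem). Let s ≥ 2, let q_1,…,q_s be positive integers, and let D be a rule contained in the box ∏[0,q_t]. Assume that*

1) *each point of D is either integral or has no integral coordinate;*
2) *for some γ ∈ (0,1)^s, D contains every point of the box that is congruent to 0 or γ modulo ℤ^s.*

*Then MM(D) is NP-complete.*

**Proof.** Take a formula from Theorem 2 in which each variable has exactly one negative occurrence. For each occurrence of a literal, create rows a, a′ and columns b, b′. Its cells (a,b), (a′,b′) are *straight*, and its cells (a,b′), (a′,b) are *crossed*.

*Construction.* For each coordinate t we order all the lines. Each occurrence has a left pair and a right pair. A pair is a row followed immediately by a column.

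- For t = 1, the left pair is (a,b) and the right pair is (a′,b′).
- For t ≥ 2, the left pair is (a,b′) and the right pair is (a′,b).

Order t is a concatenation of *segments*. A segment of capacity κ begins with κ new rows, ends with κ new columns, and has pairs in between.

- For t = 1, each variable has a segment of capacity 1. It lists the left pair of the negative occurrence, then the left and right pairs of each positive occurrence in turn, and then the right pair of the negative occurrence.
- For t = 2, each clause with k literals has a segment of capacity k−1. It lists all left pairs of its occurrences and then all their right pairs.
- For t ≥ 3, each occurrence has its own segment of capacity 1, listing its left pair and then its right pair.

The new lines made for other coordinates are placed at the end of order t.

Put S_t[i,j] = 0 if row i precedes column j in order t, and S_t[i,j] = q_t otherwise. Obtain B_t from S_t by adding γ_t at the cell of each pair, and adding 1 along a perfect matching between the new rows and new columns of each segment. Prescribe the line sums of B_t in coordinate t.

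Let X be any matrix with entries in [0,q_t]. Regard |X[i,j]−S_t[i,j]| as a flow from the earlier of the two lines to the later one. A line sum of X−S_t is the net outflow of a row, or the net inflow of a column. So the prescribed sums fix the total flow across each gap in the order.

Reading this flow from B_t, we find that it is zero at every gap not inside a segment. In a segment of capacity κ, it equals κ at every gap between two pairs.

*From a matrix to a satisfying assignment.* Let T be a solution. By 1), a nonintegral entry carries positive flow in both orders 1 and 2. Its row and column therefore share a variable segment and a clause segment, so they belong to the same occurrence.

It follows that each line of the 2 × 2 block of an occurrence sums to γ modulo ℤ^s. Its two straight entries are congruent to some β, and its two crossed entries to γ−β. Call the occurrence *chosen* if its crossed entries are nonintegral.

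Consider a chosen occurrence in order 1. One crossed cell has S_1 = 0 and the other has S_1 = q_1. Their flows are positive and have an integral sum, which is therefore at least 1. Both flows cross every gap between the two pairs. A variable segment has capacity 1, so its negative occurrence and one of its positive occurrences cannot both be chosen.

An unchosen occurrence has nonintegral straight entries. By the same argument in order 2, these send at least 1 across the middle of its clause segment. That segment has capacity k−1, so some occurrence in each clause is chosen. Making all chosen literals true satisfies the formula.

*From a satisfying assignment to a matrix.* Choose one true occurrence in each clause. We reroute the flow of B_1 at the chosen occurrences. For t ≥ 2, we reroute the flow of B_t at the unchosen occurrences.

Suppose that the occurrence has left pair (i,j) and right pair (i′,j′). Take a unit of flow from an earlier row y to a later column z. Remove this unit and the flows γ_t on the two pairs. Insert the flows

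$$y\to j:\ 1,\qquad i\to j':\ \gamma_t,\qquad j\to i':\ 1-\gamma_t,\qquad i'\to z:\ 1 .$$

All net flows are preserved.

Enough units are available. A clause segment has k−1 unchosen occurrences, and a segment for t ≥ 3 has at most one. In a variable segment, either only the negative occurrence or only positive ones are chosen. A second positive occurrence can use the unit i′ → z made by the first.

No cell carries more than 1, so all entries stay in the box. In every coordinate t, the fractional part is γ_t on the crossed cells of chosen occurrences and on the straight cells of unchosen ones. It is zero elsewhere. By 2), the s coordinates together form a D-matrix. □

### 5.3. Necessary and sufficient conditions for tractability

**Theorem 9** *(The classification theorem). Let D ⊂ ℚ^d be a fixed rule. Suppose that either (i) no three points of D are collinear, or (ii) D = conv(D) ∩ ℤ^d. Then MM(D) is solvable in polynomial time if D is separable, and is NP-complete otherwise.*

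**Proof.** By Theorems 6 and 7, we may assume that D is not separable and that conv(D) is a parallelotope. Choose coordinates on its affine hull in which it is a box ∏[0,q_t]. In case (i), take all q_t = 1. In case (ii), take the primitive vectors of the original lattice along the edges as unit vectors.

In both cases, D contains all integral points of the box. Moreover, no point of D has exactly one nonintegral coordinate. In case (i), such a point would be collinear with two vertices. In case (ii), subtracting its integer part would contradict primitivity.

Since D is not separable, it has a nonintegral point. Choose one with the least number s of nonintegral coordinates, so that s ≥ 2. In case (ii), replace it by its fractional part, which also belongs to D. In both cases, each of its integral coordinates is now 0 or q_t. Fixing these coordinates defines an s-dimensional face F.

The rule D ∩ F satisfies assumption 1) of Theorem 8, by the minimality of s. It also satisfies 2), with γ given by the chosen point. In case (i), this is because γ is the only point of the unit box in its congruence class. In case (ii), all the required points belong to the original lattice.

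Thus MM(D ∩ F) is NP-complete. It reduces to MM(D), because prescribing extreme line sums in the fixed coordinates forces every entry into F. □

## 6. Examples

Table 1 applies the theorems to some small rules.

**Table 1.** The complexity of MM(D).

| Rule D | Complexity | Source |
|---|---|---|
| {0,1} | Polynomial | [1–3] |
| {0,1,3} or {0,2,3,5} | Polynomial | Theorem 6 |
| {0,1,3} × {0,1} | Polynomial | Theorem 6 |
| {(0,0), (1,0), (0,1)} | NP-complete | [7] |
| {(x,y) ∈ ℤ² : x,y ≥ 0, x+y ≤ k}, for fixed k ≥ 2 | NP-complete | Theorem 7 |
| {(0,0), (±1,0), (0,±1)} | NP-complete | Theorem 9 |
| {0,1,2}² ∖ {(1,1)} | Not decided here | |

## 7. Conclusions

The existence of an M–M assignment can be decided in polynomial time under every fixed finite set of rational amounts. The proof replaces exact line sums by congruences and prefix inequalities. A solution of the relaxed problem can then be taken close to a staircase and found by a sweep.

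With several resources, the problem is NP-complete whenever the hull of the rule is not a parallelotope. For exact loads and the two families in Theorem 9, it is tractable precisely when the resources separate, assuming P ≠ NP.

Three questions remain open.

1) Can the scalar problem be solved in time f(q)(m+n)^C, with an absolute constant C? Our algorithm establishes polynomiality but is not practical.

2) What is the complexity of the remaining nonseparable rules whose hull is a parallelotope?

3) For which performance matrices can the best assignment also be found in polynomial time under every fixed scalar rule?

## References

[1] H. Zhu, D. Liu, S. Zhang, Y. Zhu, L. Teng, S. Teng, Solving the Many to Many assignment problem by improving the Kuhn–Munkres algorithm with backtracking, Theoret. Comput. Sci. 618 (2016) 30–41.

[2] D. Gale, A theorem on flows in networks, Pacific J. Math. 7 (1957) 1073–1082.

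[3] H.J. Ryser, Combinatorial properties of matrices of zeros and ones, Canad. J. Math. 9 (1957) 371–377.

[4] L. Mirsky, Combinatorial theorems and integral matrices, J. Combin. Theory 5 (1968) 30–44.

[5] R.J. Gardner, P. Gritzmann, D. Prangenberg, On the computational complexity of determining polyatomic structures by X-rays, Theoret. Comput. Sci. 233 (2000) 91–106.

[6] M. Chrobak, C. Dürr, Reconstructing polyatomic structures from discrete X-rays: NP-completeness proof for three atoms, Theoret. Comput. Sci. 259 (2001) 81–98.

[7] C. Dürr, F. Guíñez, M. Matamala, Reconstructing 3-colored grids from horizontal and vertical projections is NP-hard: a solution to the 2-atom problem in discrete tomography, SIAM J. Discrete Math. 26 (2012) 330–352.

[8] A complexity dichotomy for counting matrices with prescribed margins, arXiv:2612.34544, 2026.

[9] M. Koutecký, S. Onn, Uniform and monotone line sum optimization, Discrete Appl. Math. 298 (2021) 165–170.

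[10] Line sum optimization is hard, arXiv:2612.26553, 2026.

[11] G.H. Hardy, J.E. Littlewood, G. Pólya, Inequalities, Cambridge University Press, 1934.

[12] I. Holyer, The NP-completeness of some edge-partition problems, SIAM J. Comput. 10 (1981) 713–717.

[13] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998) 501–555.

[14] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998) 763–803.

[15] C.A. Tovey, A simplified NP-complete satisfiability problem, Discrete Appl. Math. 8 (1984) 85–89.
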